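\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\whu}{\widehat{u}}
\newcommand{\whP}{\widehat{P}}
\newcommand{\oP}{\overline{P}}
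\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title[Equation Learning with Boundedly Many Observations per State]{Kernel Equation Learning with a Bounded Number of Observations per State: Error Analysis and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the joint recovery of a nonlinear differential equation and of $M$ of its solutions from $N$ point values of each. The error bound of Hosseini, Hsu, Jalalian, Osorio Ramirez and Owhadi for this problem has two terms. One measures how well the solutions cover the domain of the nonlinearity, and the other vanishes only as $N\to\infty$. We show that the second term can be removed when the true equation is linearly stable, the solutions are sufficiently smooth and varied, and one sensor is placed at random for each solution. With $N$ fixed above a threshold independent of $M$, the equation is then learned at the rate that is optimal for fully observed solutions. For log-concave random solutions on a $d$-dimensional domain and an $H^\eta$ nonlinearity involving $Q$ differential operators, this rate is $(\log M/M)^{(\eta-(Q+d)/2)/Q}$. The learned equation need not be well posed. If the sensors never move, no method converges.
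\end{abstract}

\maketitle

\section{Introduction}

Inferring a differential equation from measurements of its solutions is a basic task of scientific machine learning. Two-step methods first reconstruct the solutions, also called states, and then fit an equation to them \cite{BPK,Long}. One-step methods estimate both together \cite{CLS}. Hosseini, Hsu, Jalalian, Osorio Ramirez and Owhadi \cite{KEqL} formulated a one-step method in reproducing kernel Hilbert spaces (RKHSs), which they call 1-step kernel equation learning (KEqL). They report accurate results with as few as two interior observations per state. Their error bound, however, tends to zero only when every state is observed on a finer and finer set, and they pose the analysis of the scarce data regime as an open problem. This article gives such an analysis.

\subsection{Problem context and statement}
We follow the notation of \cite{KEqL}. Let $\mY\subset\R^d$ be a bounded domain, let $L=(L_1,\dots,L_Q)$ be known linear differential operators of order at most $k$, and put $\Phi(u,y)=(y,Lu(y))\in\mS:=\R^{d+Q}$. The states $u^1,\dots,u^M$ solve
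\begin{equation}\label{eq:pde}
\sP(u^m):=(P+\oP)\circ\Phi(u^m,\cdot)=f^m\ \text{ in }\mY,\qquad \sB(u^m)=g^m .
\end{equation}
Here $\sB$ is a linear operator of boundary or initial values, and $\oP$, $f^m$ and $g^m$ are known. The function $P:\mS\to\R$ is unknown. Each $u^m$ is observed on a set $Y^m$ of at most $N$ points, and the equation is imposed on a finite deterministic set $Y\subset\mY$ of collocation points.

We write $z^m(y)=Lu^m(y)$ and call $\Phi(u^m,\mY)$ the \emph{graph} of $u^m$. The fill distance of a set $X$ in a domain $\Omega$ is $\sup_{x\in\Omega}\dist(x,X\cap\overline\Omega)$. Let $\rho$ be an upper bound for the fill distances of the $Y^m$ in $\mY$. For $B\subset\mS$ and an index set $I$, let $\varrho_I(B)$ be the fill distance of $\{\Phi(u^m,y):m\in I,\ y\in Y\}$ in $B$. We omit $I$ when it contains all indices.

Suppose the states are modeled in $H^\gamma(\mY)$ and $P$ in $H^\eta(\mS)$, and set
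\[
r:=\eta-\frac{Q+d}{2},\qquad \bar r:=\eta-\frac Q2 .
\]
The main theorem of \cite{KEqL}, Theorem 5.3 there, states that the learned function $\whP$ satisfies
\begin{equation}\label{eq:old}
\|P-\whP\|_{L^\infty(B)}\le C\big(\varrho(B)^{r}+\rho^{\gamma-\gamma'}\big),\qquad k+d/2<\gamma'<\gamma,
\end{equation}
where we have absorbed the norms of $P$, $\oP$ and the $u^m$ into $C$. It also bounds the root mean square $H^{\gamma'}$ error of the states by $C\rho^{\gamma-\gamma'}$. Since $\rho\gtrsim N^{-1/d}$, neither bound tends to zero for fixed $N$, however many states are collected. We ask whether more states can make up for few observations per state.

\subsection{Summary of contributions}
We answer this question as follows.
\begin{enumerate}
\item Once $\rho$ is below a fixed threshold, the errors of the equation and of the individual states decay algebraically as the graphs become denser (Theorem~\ref{thm:main}).
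\item For $\gamma$ large enough, \eqref{eq:old} improves to
\begin{equation}\label{eq:new}
\|P-\whP\|_{L^\infty(B)}\le C\varrho(B)^{r}\qquad\text{with $N$ fixed}
\end{equation}
(Corollaries~\ref{cor:closed} and~\ref{cor:mean}). For independent log-concave states the error is at most $C(\log M/M)^{r/Q}$ (Corollary~\ref{cor:random}).
\item No method improves on these rates over Sobolev balls, even if it is given the states everywhere. If the sensors are confined to a fixed finite set, no method converges at all (Proposition~\ref{prop:lower}).
\end{enumerate}

These conclusions use hypotheses that \eqref{eq:old} does not: stability of the linearization of the true equation, one random sensor per state, a covering condition along whole graphs, fine collocation, and more smoothness. The required $\gamma$ is large, but the Gaussian and rational quadratic kernels used for the states in \cite{KEqL} allow every $\gamma$. The theorem applies to any solution of the 1-step constraints with bounded norms. This includes the minimizers of 1-step KEqL when the penalty on the mean of the squared state norms is replaced by their maximum. For the original mean penalty we prove \eqref{eq:new} under additional conditions.

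\subsection{Review of the relevant literature}

\subsubsection{Theory of equation learning}
The closest result is \eqref{eq:old}. Morina and Holler \cite{MH} prove consistency of all-at-once model learning in the limit of complete measurements. For ordinary differential equations, Sch\"otz \cite{Sch} obtains rates from many short trajectories with boundedly many observations each, and Sch\"otz and Siebel \cite{SS} prove matching lower bounds. Those rates contain a power of the common time step, which must therefore shrink, as $\rho$ must in \eqref{eq:old}. We know of no earlier result that attains the fully observed rate for \eqref{eq:pde} at a fixed observation resolution.

\subsubsection{Random measurements and inverse problems}
Pooling sparse, irregular observations of many curves is standard in functional data analysis, and it has been applied to stochastic differential equations in \cite{MSP}. Finitely many random measurements identify finite-dimensional analytic models \cite{APSS}. Our proof borrows three ideas. The use of interpolation to pass from linear stability with loss of derivatives to a nonlinear estimate follows Stefanov and Uhlmann \cite{SU}. The union bound over short descriptions is the Occam argument of \cite{BEHW}. The iteration that shrinks a set of bad states resembles the decoding of expander codes \cite{SiSp}.

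\subsection{Outline of the article}
Section~\ref{sec:method} describes the estimators. Section~\ref{sec:theory} contains the main theorem, its proof, its consequences and the lower bounds. Section~\ref{sec:discussion} lists open questions. Two of the corollaries are proved in Appendix~\ref{app}.

\section{Kernel equation learning}\label{sec:method}

Let $\UU$ and $\PP$ be RKHSs that contain the $u^m$ and $P$ and embed continuously in $H^\gamma(\mY)$ and $H^\eta(\mS)$, respectively. The 1-step method looks for a tuple $(v^1,\dots,v^M,G)$ such that, for every $m$,
\begin{equation}\label{eq:constraints}
v^m(Y^m)=u^m(Y^m),\qquad \sB(v^m)=g^m,\qquad (G+\oP)\circ\Phi(v^m,Y)=f^m(Y).
\end{equation}
In the analysis of \cite{KEqL} the boundary condition is homogeneous and built into $\UU$, which is a special case. For a fixed $\lambda>0$ we consider minimizing, subject to \eqref{eq:constraints}, one of
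\begin{align}
&\|G\|_\PP^2+\frac\lambda M\sum_{m=1}^M\|v^m\|_\UU^2,\label{eq:mean}\\
&\|G\|_\PP^2+\lambda\max_{1\le m\le M}\|v^m\|_\UU^2.\label{eq:max}
\end{align}
The first objective is that of \cite{KEqL}. Our main theorem uses only the following property, in which $R$ is a fixed constant.

\begin{definition}
Let $E\subset\{1,\dots,M\}$. A tuple is \emph{admissible outside $E$} if $\|G\|_{H^\eta}\le R$ and every $m\notin E$ satisfies \eqref{eq:constraints} and $\|v^m\|_{H^\gamma}\le R$. It is \emph{admissible} if this holds with $E=\emptyset$.
\end{definition}

The true tuple satisfies \eqref{eq:constraints}. Hence every minimizer of \eqref{eq:max} is admissible, with $R$ determined by $\lambda$, the embeddings, $\|P\|_\PP$ and $\max_m\|u^m\|_\UU$. For the output of any other algorithm, admissibility can be checked afterwards from \eqref{eq:constraints} and the RKHS norms. Global optimality is not required.

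\begin{remark}\label{rem:two-step}
The 2-step method of \cite{KEqL} replaces $u^1$ by an interpolant $\bar u^1$ of its own observations and then imposes the equation. Its output therefore satisfies $(\whP-P)(\Phi(\bar u^1,y))=\sP(u^1)(y)-\sP(\bar u^1)(y)$ for $y\in Y$. Adding further states does not change this error. The results below thus separate the 1-step method from the 2-step method.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

We write $\|\cdot\|$ for the norm of $L^2(\mY)$, $\BB(z,\ell)$ for a closed ball, and $|\cdot|$ for the measure or cardinality of a set. The positive constants $c,C$ may change from line to line. They depend only on the fixed data of the problem and the constants in the assumptions, and never on $M$, $N$ or a fill distance.

\subsection{Preliminaries}
We use the following case of \cite[Thm.~4.1]{ALT}.

\begin{proposition}[Sampling inequality]\label{prop:sampling}
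Let $\Omega\subset\R^q$ be a bounded Lipschitz domain, $p\in\{2,\infty\}$, $l\ge0$ an integer and $\tau>l+q/p$, with $\tau$ an integer if $p=\infty$. If the fill distance $h$ of a finite set $X\subset\overline\Omega$ is small enough, then
\[
\|\phi\|_{C^l(\Omega)}\le C\big(h^{\tau-l-q/p}\|\phi\|_{W^{\tau,p}(\Omega)}+h^{-l}\max_X|\phi|\big).
\]
\end{proposition}

\begin{lemma}\label{lem:prelim}
Let $\mY$ be a bounded Lipschitz domain, $r>0$ and $\theta:=(k+1+d/2)/\gamma<1$.
\begin{enumerate}[label=(\alph*)]
\item $\|e\|_{C^{k+1}}\le C\|e\|^{1-\theta}\|e\|_{H^\gamma}^\theta$ for all $e\in H^\gamma(\mY)$.
\item For $H\in H^\eta(\mS)$, the function $\beta(y):=\|H(y,\cdot)\|_{H^\eta(\R^Q)}$ satisfies $\|\beta\|\le C\|H\|_{H^\eta}$. On any cube of side $\ell\le1$, the function $H(y,\cdot)$ is uniformly within $C\beta(y)\ell^{\bar r}$ of a polynomial of degree less than $\eta$.
\item There is $\alpha\in(0,1)$ with the following property. If $Z\subset\BB(z_0,\ell)\subset\R^Q$ meets every ball of radius $\alpha\ell$ inside $\BB(z_0,\ell)$, then every polynomial $p$ of degree less than $\eta$ satisfies
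\[
\ell\,|\nabla p(z_0)|\le C\sup_Z|p|,\qquad |p(z)|\le C(1+|z-z_0|/\ell)^\eta\sup_Z|p|\quad(z\in\R^Q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Stein's extension operator, split the Fourier integral at frequency $(\|e\|_{H^\gamma}/\|e\|)^{1/\gamma}$, and use Cauchy--Schwarz on each part. Part (b) follows from Plancherel's theorem and the Bramble--Hilbert lemma, which is proved for fractional orders in \cite{DS}. For (c), rescale to the unit ball, every point of which is within $2\alpha$ of $Z$. By equivalence of norms on polynomials, $\sup|\nabla p|\le C\sup|p|$ on this ball. Hence $\sup|p|\le2\sup_Z|p|$ for small $\alpha$, and equivalence of norms gives both bounds.
\end{proof}

\subsection{Error analysis for equation learning}
Our first assumption concerns regularity.

\begin{assumption}\label{as:reg}
The domain $\mY$ is Lipschitz, the $L_q$ have coefficients in $C^\infty(\R^d)$, $r>2$ and $\oP\in H^\eta_{\rm loc}(\mS)$. Moreover $\|P\|_{H^\eta}\le R$ and $\|u^m\|_{H^\gamma}\le R$ for all $m$.
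\end{assumption}

Write $F=P+\oP$, which is $C^2$, and let $\LL_me(y)=\nabla_zF(y,z^m(y))\cdot Le(y)$ be the linearization of $\sP$ at $u^m$.

\begin{assumption}\label{as:stab}
$\|e\|\le C_0\|\LL_me\|$ for all $m$ and all $e\in H^\gamma(\mY)$ with $\sB(e)=0$.
\end{assumption}

This holds for the three benchmark equations of \cite{KEqL}. For Darcy flow it follows from the Poincar\'e inequality, and for the Duffing and Burgers equations from an energy estimate and Gr\"onwall's lemma. It asks for no gain of derivatives, and it says nothing about the learned equation.

\begin{assumption}\label{as:sensors}
The sets $Y^1,\dots,Y^M$ are random and independent. Each has fill distance at most $\rho$, and $\mathbb P(Y^m\cap W\neq\emptyset)\ge c_0|W|$ for every Borel set $W\subset\mY$, where $c_0\in(0,1]$.
\end{assumption}

One example is a fixed set of sensors together with a single uniformly distributed one. Another is a grid that is shifted at random for each state.

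Finally, the states must have neighbors in all directions of $z$. The next definition allows this property to degenerate on small sets of $y$, as it does near $\partial\mY$ under homogeneous boundary conditions. Fix $b\ge0$.

\begin{definition}\label{def:surround}
An index set $I$ \emph{surrounds} $I'\subset I$ \emph{at resolution $\varrho$} if, for every $m\in I'$ and $\tau\in(0,1)$, there is a set $X\subset\mY$ with $|X|\le\tau$ such that the following holds with $w=c_0\tau^b$. For all $y\in\mY\setminus X$ and $\ell\in(0,1]$, the ball $\BB(z^m(y),\ell)$ contains a ball of radius $w\ell$ all of whose points are within $\varrho/w$ of $\{z^{m'}(y):m'\in I\}$.
\end{definition}

\begin{assumption}\label{as:cover}
For some $\varrho\in(0,1)$:
\begin{enumerate}[label=(\roman*)]
\item there are index sets $I_0\supset\dots\supset I_T$, not depending on the sensors, with $T\ge\log(1/\varrho)$, each of which surrounds the next at resolution $\varrho$;
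\item the fill distance $h_Y$ of $Y$ satisfies $h_Y^J\le\varrho^{\bar r}$ for some integer $1\le J<\min\{r,\gamma-k-d/2\}$.
\end{enumerate}
\end{assumption}

Section~\ref{sec:rates} verifies (i) in two situations. In the first, every $I_j$ is the full index set and $\varrho=\varrho(B)$. Condition (ii) costs no observations, because the $f^m$ are known.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:reg}--\ref{as:cover} hold. Put $\theta=(k+1+d/2)/\gamma$, $A=4+8b\eta$ and $A'=4+8d+16b$. Let $K\ge1$ be an integer with $(K+2)A\theta\le1/4$, and define
\[
\sigma=\frac{1-(K+2)A\theta}{(1+1/K)/\bar r+A'\theta}.
\]
There is $\rho_0>0$, independent of $M$ and $\varrho$, such that for $\rho\le\rho_0$ and $n\ge\log(4M)$ the following holds with probability at least $1-e^{-n}$. For every set $E$ with $|E|\le n$ and every tuple that is admissible outside $E$:
\begin{enumerate}[label=(\alph*)]
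\item every $m\in I_T\setminus E$ satisfies
\[
\|v^m-u^m\|_{C^k(\mY)}\le C\min\big\{\rho^{\gamma-k-d/2},\ (n^{1/Q}\varrho)^\sigma\big\};
\]
\item every bounded Lipschitz domain $B\subset\mS$ satisfies
\[
\|P-G\|_{L^\infty(B)}\le C_B\Big(\varrho_{I_T\setminus E}(B)^{r}+\min\big\{\rho^{\gamma-k-d/2},\ (n^{1/Q}\varrho)^\sigma\big\}\Big).
\]
\end{enumerate}
The constants do not depend on $n$.
\end{theorem}

The first entry of the minimum is the endpoint of the second term in \eqref{eq:old}. The second entry is new, and it does not involve the number of sensors. As $\gamma\to\infty$ we have $\sigma\to\bar rK/(K+1)$, which exceeds $r$ when $K>2r/d$. Hence there is $\gamma_0=\gamma_0(d,Q,k,\eta,b)$ such that
\begin{equation}\label{eq:gamma0}
\text{the theorem holds with some $\sigma>r$ whenever $\gamma\ge\gamma_0$.}
\end{equation}

The proof plays two facts against each other. If few states are badly reconstructed, then $G-P$ is large on few cells of $\mS$, so it has a short description. By stability, that description predicts the error of every state. A short description cannot predict many large errors that all vanish at the random sensors, so even fewer states are bad at a slightly larger threshold.

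To make this precise, define $t_*$ by $n^{1/Q}\varrho=t_*^{(1+1/K)/\bar r+A'\theta}$. Let $t_0$ be a small constant, which we decrease finitely many times below. For $t\in[t_*,t_0]$ set
\[
\kappa=t^\theta,\qquad h=t^{1/\bar r},\qquad w=c_0\kappa^{8b},\qquad \mu=\Big(\frac{\alpha w^2h}{2\varrho}\Big)^Q .
\]
We have $n^{1/Q}\varrho\le h^{1+1/K}\kappa^{A'}$ and $\theta\le1/(48+96b\eta)$. Therefore
\begin{equation}\label{eq:scales}
\varrho^{\bar r}\le t,\qquad \mu\ge c\,n\,h^{-Q/K}\kappa^{-8d-4},\qquad
\Big(\frac{\alpha w^2\kappa^4}{2\varrho}\Big)^Q>n,\qquad t^{(1-\theta)/4}\le\kappa^{8+8b}.
\end{equation}

Given a tuple admissible outside $E$, write $H=G-P$ and, for $m\notin E$, $e^m=v^m-u^m$ and $\eps_m=\|e^m\|$. Tile $\R^Q$ by half-open cubes of side $h$. Given an index set $I$ and a threshold $t'$, call $m\in I$ \emph{bad} if $m\in E$ or $\eps_m>t'$. Call a cube \emph{crowded at $y$} if its concentric fivefold dilate contains $z^m(y)$ for at least $\mu$ bad indices. Let $a(I,t')$ be the maximum over $y$ of the number of crowded cubes. Crowded cubes lie in a fixed bounded region, and each point belongs to $5^Q$ dilates, so
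\begin{equation}\label{eq:crowded}
a(I,t')\le\min\big\{Ch^{-Q},\ 5^Q\mu^{-1}|\{m\in I:\ m\text{ is bad}\}|\big\}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $t\in[t_*,t_0]$, $t'\ge t$ and $t''=\kappa^{-A}t'$, and let $I$ surround $I'$ at resolution $\varrho$. With probability at least $1-e^{-n/\kappa}$, the following holds for every $E$ with $|E|\le n$ and every tuple admissible outside $E$ with $\max_{m\in I\setminus E}\eps_m\le t^{1/4}$:
\begin{enumerate}[label=(\roman*)]
\item $a(I',t'')\le C\kappa h^{Q/K}a(I,t')$;
\item if $a(I,t')=0$, then $\eps_m\le t''$ for all $m\in I'\setminus E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=a(I,t')$, $H^m(y)=H(y,z^m(y))$ and $\bar\eps_m=\max\{\eps_m,t''\}$. Since $\bar\eps_m\ge t$, we have $\eps_m^{1-\theta}\le\kappa^{-1}\bar\eps_m$. Also $t\le\kappa^4\bar\eps_m$. For $m\in I'$ let $X_m$ be the set given by Definition~\ref{def:surround} with $\tau=\kappa^8$.

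\emph{Step 1: linearization.}
Let $m\notin E$. By Lemma~\ref{lem:prelim}(a), the sup norms and Lipschitz constants of $Le^m$ and $\LL_me^m$ are at most $C\eps_m^{1-\theta}$. The residual $(F+H)\circ\Phi(v^m,\cdot)-F\circ\Phi(u^m,\cdot)$ is bounded in $C^J$ and vanishes on $Y$. By Proposition~\ref{prop:sampling} it is at most $Ch_Y^J\le Ct$ everywhere. Taylor expansion of $F+H$ in $z$ gives
\begin{align}
|H^m(y)|&\le C(\eps_m^{1-\theta}+t),\label{eq:H}\\
|\LL_me^m(y)+H^m(y)|&\le C\eps_m^{1-\theta}\big(\eps_m^{1-\theta}+|\nabla_zH(y,z^m(y))|\big)+Ct.\label{eq:taylor}
\end{align}

\emph{Step 2: information from neighboring states.}
Fix $m\in I'\setminus E$ and $y\notin X_m$. For $\ell\in\{\kappa^4,h\}$ let $D_\ell\subset\BB(z^m(y),\ell)$ be the ball of radius $w\ell$ from Definition~\ref{def:surround}. Consider any ball of radius $\alpha w\ell$ inside $D_\ell$. Its concentric half is covered by the balls $\BB(z^{m'}(y),\varrho/w)$, $m'\in I$, and $\varrho/w\le\alpha w\ell/2$ by \eqref{eq:scales}. Comparing volumes, it contains $z^{m'}(y)$ for at least $(\alpha w^2\ell/(2\varrho))^Q$ indices $m'\in I$.

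For $\ell=\kappa^4$ this number exceeds $|E|$. So Lemma~\ref{lem:prelim}(c) applies to the points $z^{m'}(y)\in D_\ell$ with $m'\in I\setminus E$. At these points $|H(y,\cdot)|\le C\kappa^{8+8b}$, by \eqref{eq:H} and \eqref{eq:scales}. Apply the lemma to the affine Taylor polynomial of $H(y,\cdot)$ at the center $z_0$ of $D_\ell$. Since $\|H\|_{C^2}\le C$, we obtain
\[
|\nabla_zH(y,z_0)|\le C\,\frac{\kappa^{8+8b}+(w\kappa^4)^2}{w\kappa^4}\le C\kappa^4 .
\]
The same bound holds at $z^m(y)$, which is within $\kappa^4$ of $z_0$. As $\eps_m^{1-\theta}\le\kappa^8$, \eqref{eq:taylor} becomes
\begin{equation}\label{eq:linear}
|\LL_me^m(y)+H^m(y)|\le C\kappa^3\bar\eps_m .
\end{equation}

Now take $\ell=h$, and suppose $z^m(y)$ is within $h$ of a point of a cube that is not crowded at $y$. Then $\BB(z^m(y),h)$ lies in the dilate of that cube. Each ball of radius $\alpha wh$ inside $D_h$ contains the points of at least $\mu$ indices, so one of these indices is not bad. At the corresponding point, $|H(y,\cdot)|\le C\kappa^{-1}t'$ by \eqref{eq:H}. On the dilate, $H(y,\cdot)$ is within $C\beta(y)t$ of a polynomial, by Lemma~\ref{lem:prelim}(b). Lemma~\ref{lem:prelim}(c) and $A=4+8b\eta$ then give
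\begin{equation}\label{eq:uncrowded}
|H^m(y)|\le Cw^{-\eta}\big(\kappa^{-1}t'+\beta(y)t\big)\le C\kappa^3(1+\beta(y))\,t''.
\end{equation}

\emph{Step 3: a short description of $H$.}
Partition $\mY$, up to a null set, into its nonempty intersections $\mY_i$ with the open cubes of a grid of side $\kappa^8n^{-1/d}$. There are at most $Cn\kappa^{-8d}$ of them, and $|\mY_i|\le\kappa^8/n$. Fix a $t$-net of $\mY$. Let $C_1$ be a constant that bounds $2\|H\|_{L^\infty}$ for all tuples. For each of the at most $Ch^{-Q}$ cubes that can be crowded, fix a uniform $t$-net of the polynomials of degree less than $\eta$ that are bounded by $C_1$ on the cube. Each net can be taken to have at most $t^{-C}$ elements.

A \emph{code of size $a$} assigns to each $i$ a point $\tilde y_i$ of the net of $\mY$ and a function $\pi_i:\R^Q\to\R$. This function equals a net polynomial on each of at most $a$ of these cubes and vanishes elsewhere. For $a\ge1$ the number of codes of size $a$ is at most
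\begin{equation}\label{eq:codes}
\exp\big(Cna\,\kappa^{-8d}\log(1/t)\big).
\end{equation}
A code defines, for every $m$, the step function $\psi^m$ equal to $\pi_i(z^m(\tilde y_i))$ on $\mY_i$. We claim that each tuple as in the lemma has a code of size $a=a(I,t')$ with
\begin{equation}\label{eq:predict}
\|\LL_me^m-\psi^m\|\le\kappa^2\bar\eps_m\qquad\text{for all }m\in I'\setminus E.
\end{equation}

First we find points $y_i\in\mY_i$ such that
\begin{equation}\label{eq:fibers}
\sum_i|\mY_i|\,\beta(y_i)^2\le C,\qquad \sum_{i:\,y_i\in X_m}|\mY_i|\le3\kappa^8\quad\text{for all }m\in I'.
\end{equation}
Choose them independently and uniformly. By Markov's inequality the first condition fails with probability at most $1/2$. The second sum, multiplied by $n\kappa^{-8}$, is a sum $\Sigma_m$ of independent $[0,1]$-valued variables with $\mathbb E\Sigma_m\le n$. Hence $\mathbb E\exp(\Sigma_m)\le\exp(2n)$ and $\mathbb P(\Sigma_m>3n)\le\exp(-n)\le1/(4M)$. So suitable points exist.

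Let $\tilde y_i$ be a net point within $t$ of $y_i$. On each cube crowded at $y_i$, the best uniform polynomial approximation of $-H(y_i,\cdot)$ is bounded by $C_1$. Let $\pi_i$ equal a nearest net polynomial there, and let it vanish on the other cubes.

Fix $m\in I'\setminus E$ and put $z=z^m(\tilde y_i)$, so that $|z-z^m(y_i)|\le Ct\le h$. If the cube of $z$ is crowded at $y_i$, then $|\pi_i(z)+H^m(y_i)|\le C(1+\beta(y_i))t$. Otherwise $\pi_i(z)=0$, and \eqref{eq:uncrowded} applies unless $y_i\in X_m$. When $y_i\notin X_m$ we combine these bounds with \eqref{eq:linear}. When $y_i\in X_m$ we use instead $|\LL_me^m|+|H^m|\le C\kappa^{-1}\bar\eps_m$. The oscillation of $\LL_me^m$ on $\mY_i$ is at most $C\kappa^7\bar\eps_m$. Altogether, on $\mY_i$,
\[
|\LL_me^m-\psi^m|\le C\big(\kappa^3(1+\beta(y_i))+\kappa^{-1}\mathbf 1_{\{y_i\in X_m\}}\big)\bar\eps_m .
\]
By \eqref{eq:fibers} the $L^2$ norm is at most $C\kappa^3\bar\eps_m$, which proves \eqref{eq:predict} for small $t_0$.

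If $a=0$, then $\psi^m=0$, and Assumption~\ref{as:stab} gives $\eps_m\le C_0\kappa^2\bar\eps_m<\bar\eps_m$. This proves (ii). It also proves (i) for $a=0$, since then $a(I',t'')\le5^Qn/\mu<1$.

\emph{Step 4: testing a code against the sensors.}
Fix a code. Call $m\in I'$ a \emph{candidate} if there is a function $\tilde e$ with
\[
\sB(\tilde e)=0,\qquad\|\tilde e\|_{H^\gamma}\le2R,\qquad\|\tilde e\|\ge t'',\qquad\|\LL_m\tilde e-\psi^m\|\le\kappa^2\|\tilde e\|.
\]
For each candidate fix one such $\tilde e$, and let $W_m=\{y:|\tilde e(y)|\ge\|\tilde e\|/\sqrt{2|\mY|}\}$. These choices do not involve the sensors. We have $\int_{W_m}\tilde e^2\ge\|\tilde e\|^2/2$ and $\|\tilde e\|_{L^\infty}\le C\kappa^{-1}\|\tilde e\|$, so $|W_m|\ge c\kappa^2$.

Say that the candidate $m$ is \emph{hit} if $Y^m$ meets $W_m$. Candidates are hit independently, each with probability at least $c\kappa^2$. Suppose a code of size $a\ge1$ has at least $na\kappa^{-8d-3}$ candidates, and let $V$ be the number of hits. Then
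\[
\mathbb P(V\le n)\le\exp(n)\,\mathbb E\exp(-V)\le\exp\big(n-cna\,\kappa^{-8d-1}\big).
\]
We sum this over all codes, using \eqref{eq:codes}, and over all $a\ge1$. Since $\kappa\log(1/t)\to0$ as $t\to0$, the following event has probability at least $1-\exp(-n/\kappa)$ for small $t_0$:
\begin{equation}\label{eq:event}
\text{every code of size $a\ge1$ with at most $n$ hits has fewer than $na\kappa^{-8d-3}$ candidates.}
\end{equation}
This event refers neither to a tuple nor to $E$.

\emph{Step 5: conclusion.}
Assume \eqref{eq:event}. Take a tuple with $a\ge1$ and its code from Step 3, and let $m\notin E$ be a candidate. By \eqref{eq:predict} and Assumption~\ref{as:stab},
\[
\|e^m-\tilde e\|\le C_0\kappa^2(\bar\eps_m+\|\tilde e\|)\le C_0\kappa^2\big(2\|\tilde e\|+\|e^m-\tilde e\|\big).
\]
Thus $\|e^m-\tilde e\|\le4C_0\kappa^2\|\tilde e\|$. Lemma~\ref{lem:prelim}(a) and $\|\tilde e\|\ge t$ now give
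\[
\|e^m-\tilde e\|_{L^\infty}\le C\kappa^{1-2\theta}\|\tilde e\|<\|\tilde e\|/\sqrt{2|\mY|}.
\]
So $e^m$ has no zero in $W_m$. Since $e^m$ vanishes on $Y^m$, the candidate $m$ is not hit. The code therefore has at most $|E|\le n$ hits, and hence fewer than $na\kappa^{-8d-3}$ candidates.

Every $m\in I'\setminus E$ with $\eps_m>t''$ is a candidate, as $\tilde e=e^m$ shows. So at most $2na\kappa^{-8d-3}$ indices of $I'$ are bad at the threshold $t''$. Now \eqref{eq:crowded} and \eqref{eq:scales} give (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a)} For $m\notin E$ the error $e^m$ vanishes on $Y^m$, so Proposition~\ref{prop:sampling} gives $\|e^m\|_{C^k}\le C\rho^{\gamma-k-d/2}$. Choose $\rho_0$ so that this implies $\eps_m\le t_0^{1/4}$. If $t_*>t_0$, then $(n^{1/Q}\varrho)^\sigma\ge c$ and we are done. So let $t_*\le t_0$.

Let $t\in[t_*,t_0]$ and suppose $\eps_m\le t^{1/4}$ on $I_j\setminus E$. Apply Lemma~\ref{lem:step} to the pairs $(I_{j+l},I_{j+l+1})$ with $t'=\kappa^{-lA}t$, for $l=0,\dots,K$. By part (i) and \eqref{eq:crowded},
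\[
a(I_{j+K},\kappa^{-KA}t)\le(C\kappa h^{Q/K})^K\,Ch^{-Q}\le C\kappa^K<1 .
\]
This integer is therefore zero, and part (ii) gives
\begin{equation}\label{eq:round}
\eps_m\le t^{1-(K+1)A\theta}\le t^{1/2}\qquad\text{for all }m\in I_{j+K+1}\setminus E .
\end{equation}

We run this argument with $t=t_i:=\max\{t_0^{2^i},t_*\}$ and $j=i(K+1)$, for $i=0,1,\dots$, and stop after the first round with $t_i=t_*$. Each round supplies the hypothesis of the next, because $t_i^{1/2}\le t_{i+1}^{1/4}$. Since $\varrho^{\bar r}\le t_*\le t_0$, there are at most $2+\log_2(\bar r\log(1/\varrho))$ rounds. For small $t_0$ they use at most $\log(1/\varrho)\le T$ links of the chain, and the total failure probability is at most $(K+1)\sum_i\exp(-nt_i^{-\theta})\le e^{-n}$. After the last round, \eqref{eq:round} and Lemma~\ref{lem:prelim}(a) give, for $m\in I_T\setminus E$,
\[
\|e^m\|_{C^k}\le Ct_*^{(1-(K+1)A\theta)(1-\theta)}\le Ct_*^{1-(K+2)A\theta}=C(n^{1/Q}\varrho)^\sigma .
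\]

\emph{(b)} Here we argue as in \cite{KEqL}. For $m\notin E$ and $y\in Y$, \eqref{eq:constraints} gives
\[
H(\Phi(u^m,y))=(F+H)(\Phi(u^m,y))-(F+H)(\Phi(v^m,y)).
\]
The right side is at most $C\|e^m\|_{C^k}$ in absolute value. Proposition~\ref{prop:sampling} on $B$ yields
\begin{equation}\label{eq:transfer}
\|H\|_{L^\infty(B)}\le C_B\Big(\varrho_{I_T\setminus E}(B)^r+\max_{m\in I_T\setminus E}\|e^m\|_{C^k}\Big)
\end{equation}
when the fill distance is small. Otherwise \eqref{eq:transfer} follows from $\|H\|_{L^\infty}\le C$. Now use (a).
\end{proof}

\subsection{Optimal rates with a bounded number of observations}\label{sec:rates}
In this subsection Assumptions \ref{as:reg}--\ref{as:sensors} and \ref{as:cover}(ii) are in force, the last with the value of $\varrho$ stated in each result. We also take $\gamma\ge\gamma_0$ as in \eqref{eq:gamma0}, and $\rho\le\rho_0$ for a constant $\rho_0$ independent of $M$. Thus $N$ can be held fixed.

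We use one elementary fact, proved by a homothety centered at $z$. Let $Z$ be a convex set of diameter at most $\Delta$ that contains a ball of radius $\omega$. Then
\begin{equation}\label{eq:convex}
Z\cap\BB(z,\ell)\text{ contains a ball of radius }\omega\ell/\Delta\qquad\text{for all }z\in Z,\ 0<\ell\le\Delta .
\end{equation}

\begin{corollary}[Deterministic states]\label{cor:closed}
Let $B\subset\mY\times\R^Q$ be a bounded Lipschitz domain. Suppose that for each $y\in\mY$ the fiber $B_y=\{z:(y,z)\in B\}$ is convex and contains a ball of radius $c\dist(y,\partial\mY)^b$, and that $z^m(y)\in\overline{B_y}$ for all $m$. Let $\varrho=\varrho(B)\le1/2$. With probability at least $1-\varrho$, every admissible tuple satisfies
\[
\|P-G\|_{L^\infty(B)}\le C\varrho(B)^{\eta-\frac{Q+d}2}.
\]
\end{corollary}

\begin{proof}
The $z^m$ are uniformly Lipschitz, so every point of $\overline{B_y}$ is within $C\varrho$ of some $z^m(y)$. The set $X=\{y:\dist(y,\partial\mY)<c\tau\}$ has measure at most $\tau$. By \eqref{eq:convex}, after decreasing $c_0$, the full index set surrounds itself at resolution $\varrho$.

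Choose a $\varrho$-net of $B$ with at most $C\varrho^{-Q-d}$ points. For each net point keep one state that contributes a point of $\overline B$ within distance $\varrho$ of it. The states kept have fill distance at most $2\varrho$, so they too surround themselves at resolution $\varrho$ if $c_0$ is small. Apply Theorem~\ref{thm:main}(b) to this subfamily with $n=C\log(1/\varrho)$. Since $\sigma>r$, we have $(n^{1/Q}\varrho)^\sigma\le C\varrho^r$.
\end{proof}

In this setting, Theorem~\ref{thm:main}(a) applied to the full family shows that, with probability at least $1-1/M$, every state is recovered in $C^k$ to within $C(\varrho^Q\log 4M)^{\sigma/Q}$.

The graphs of random states thin out toward the edge of the region they occupy. This is why Assumption~\ref{as:cover} allows a chain of index sets.

\begin{corollary}[Random states]\label{cor:random}
Let the states be drawn independently, and independently of the sensors, from a log-concave probability measure $\nu$ on the ball of radius $R$ in $H^\gamma(\mY)$. Suppose that under $\nu$ each $Lu(y)$ has a density $p_y\le C\dist(y,\partial\mY)^{-b'}$, where $b'\ge0$. Let $B$ be a bounded Lipschitz domain with $\overline B\subset\mY\times\R^Q$, and suppose $p_y(z)\ge c$ on a neighborhood of $\overline B$. Put $b=b'+1/Q$ and $\varrho=(\log^3M/M)^{1/Q}$. For large $M$, outside an event of probability at most $2/M$, if Assumption~\ref{as:stab} holds for the states drawn, then every admissible tuple satisfies
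\[
\|P-G\|_{L^\infty(B)}\le C\Big(\frac{\log M}{M}\Big)^{\frac1Q\left(\eta-\frac{Q+d}2\right)}.
\]
\end{corollary}

Gaussian measures conditioned on a ball are log-concave, and so are the laws of series with independent uniform coefficients. The states may thus range over an infinite-dimensional set, and their graphs may leave $B$. The exponent $b'$ accommodates homogeneous boundary conditions.

The mean penalty \eqref{eq:mean} allows a few of the $v^m$ to have large norms. The set $E$ in Theorem~\ref{thm:main} lets us treat these as exceptions.

\begin{corollary}[The mean penalty]\label{cor:mean}
In the setting of Corollary~\ref{cor:closed}, suppose also that $r\ge Q$, $M\le C\varrho^{-Q}$, and
\[
|\langle u^m,e\rangle_\UU|\le C\|e\|,\qquad|\langle P,H\rangle_\PP|\le C\|H\|_{L^\infty(B)}\qquad\text{for all }m,\ e\in\UU,\ H\in\PP .
\]
With probability at least $1-1/M$, every minimizer of \eqref{eq:mean} subject to \eqref{eq:constraints} satisfies \eqref{eq:new}.
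\end{corollary}

The condition on the $u^m$ follows from a uniform bound on the norms $\|u^m\|_{\UU^2}$ that appear in \cite[Thm.~5.3]{KEqL}. The condition on $P$ is its analogue. The last two corollaries are proved in Appendix~\ref{app}.

We now show that the rates of Corollaries \ref{cor:closed} and \ref{cor:random} are optimal, and that the sensors have to move. If two equations produce the same data, every estimator errs by at least half their distance on one of them.

\begin{proposition}\label{prop:lower}
In each case below there is $\widetilde P$ with $\|\widetilde P-P\|_{H^\eta}\le1$ and the stated properties.
\begin{enumerate}[label=(\alph*)]
\item In the setting of Corollary~\ref{cor:closed} with $\varrho$ small, $\widetilde P=P$ near all the graphs and $\|\widetilde P-P\|_{L^\infty(B)}\ge c\varrho(B)^r$.
\item In the setting of Corollary~\ref{cor:random}, $\widetilde P$ is nonrandom, $\|\widetilde P-P\|_{L^\infty(B)}\ge c(\log M/M)^{r/Q}$, and $\widetilde P=P$ near all the graphs with probability at least $M^{-1/2}$.
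\item Replace Assumption~\ref{as:sensors} by the condition that all $Y^m$ lie in a fixed finite set $Y^0$, and let $\overline B$ contain the graph of $u^1$. Then there are states that solve \eqref{eq:pde} with $\widetilde P$ in place of $P$ and have the same data and the same linearizations $\LL_m$, while $\|\widetilde P-P\|_{L^\infty(B)}\ge c$. Here $c>0$ depends on $Y^0$ but not on $M$.
\end{enumerate}
\end{proposition}

In (a), and on the event in (b), the two equations have the same states, sources and linearizations. Even complete knowledge of the states cannot tell them apart. Since $\frac12M^{-1/2}>2/M$ for large $M$, the logarithm in Corollary~\ref{cor:random} is also necessary at the stated confidence.

\begin{proof}
Let $\phi$ be smooth with compact support in the open unit ball of $\mS$ and $\phi(0)=1$. For $s_0\in B$ and $\ell\le1$, the bump $c\ell^r\phi((\cdot-s_0)/\ell)$ has $H^\eta$ norm at most one. In (a) and (b) we add such a bump to $P$.

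\emph{(a)} Every point of a graph is within $Ch_Y\le C\varrho^{\bar r/J}=o(\varrho)$ of a point $\Phi(u^m,y)\in\overline B$ with $y\in Y$. So some $s_0\in B$ is at distance at least $\ell=\varrho/2$ from all graphs.

\emph{(b)} Fix $s_0=(y_0,z_0)\in B$ and let $\ell=c(\log M/M)^{1/Q}$. The graph of $u$ meets $\BB(s_0,\ell)$ only if $|Lu(y_0)-z_0|\le C\ell$. For small $c$ this has probability at most $\log M/(3M)$. So all $M$ graphs miss the ball with probability at least $M^{-1/2}$.

\emph{(c)} Fix a nonzero $\chi\in C_c^\infty(\mY\setminus Y^0)$ and a smooth cutoff $\zeta$ equal to one on a large ball of $\mS$. For small $\delta>0$ put
\[
\tilde u^m=u^m+\delta\chi,\qquad\widetilde P(y,z)=P(y,z)+\zeta(y,z)\big(F(y,z-\delta L\chi(y))-F(y,z)\big).
\]
The data and the linearizations are unchanged. Composition with $(y,z)\mapsto(y,z-\delta L\chi(y))$ is uniformly bounded on $H^\eta$ and tends to the identity on test functions, so $\|\widetilde P-P\|_{H^\eta}\to0$ as $\delta\to0$. Finally, $(\widetilde P-P)(\Phi(u^1,y))=-\delta\LL_1\chi(y)+O(\delta^2)$ and $\|\LL_1\chi\|\ge\|\chi\|/C_0$. A small fixed $\delta$ gives the claim.
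\end{proof}

\section{Discussion}\label{sec:discussion}

For smooth, varied states of a linearly stable equation, joint recovery from a bounded number of observations per state is as accurate, up to a constant, as recovery from complete observations. The gain comes from the equation that the states share. It is not available to 2-step KEqL (Remark~\ref{rem:two-step}) or with sensors that never move (Proposition~\ref{prop:lower}).

Several questions remain open. (a) We have not optimized $\gamma_0$ or the threshold $\rho_0$, and the theorem does not show that as few as two interior observations suffice. The optimal rate for moderate $\gamma$ is unknown. (b) We do not know whether the additional conditions of Corollary~\ref{cor:mean} are needed for the mean penalty. (c) As in \cite{KEqL}, the analysis assumes exact observations and does not address the cost of finding a tuple that satisfies \eqref{eq:constraints}.

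\appendix

\section{Theoretical details}\label{app}

\subsection{Proof of Corollary~\ref{cor:random}}
We construct the chain in Assumption~\ref{as:cover} by repeatedly discarding states that pass through regions of low density.

\emph{The chain.}
Let $\ell=M^{-1/Q}$ and $T=\lceil\log M\rceil$, and let $\KK_0$ be the closed ball of radius $R$ in $H^\gamma(\mY)$. Given a closed convex set $\KK_j$, define
\[
q^j_y(z)=\frac{\nu\{u\in\KK_j:|Lu(y)-z|\le\ell\}}{|\BB(0,\ell)|},\qquad
\KK_{j+1}=\Big\{u\in\KK_j:\int_\mY\frac{dy}{q^j_y(Lu(y))}\le\log^2M\Big\}.
\]
The function $q^j_y(z)$ is upper semicontinuous in $(y,z)$, and it is log-concave in $z$ because $\nu$ is log-concave. Its reciprocal is thus lower semicontinuous and convex in $z$, so $\KK_{j+1}$ is closed and convex. Moreover, $q^j_y$ is supported in a fixed ball, is at most $\sup p_y$, and has integral $\nu(\KK_j)$.

Partition that ball into $C\ell^{-Q}$ sets of diameter at most $\ell$. The states with $Lu(y)$ in any one of them contribute at most $|\BB(0,\ell)|$ to $\int_{\KK_j}q^j_y(Lu(y))^{-1}d\nu(u)$, so this integral is at most $C$. Markov's inequality gives $\nu(\KK_j\setminus\KK_{j+1})\le C/\log^2M$. Hence $\nu(\KK_T)\ge1-C/\log M$. Put $I_j=\{m:u^m\in\KK_j\}$.

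\emph{Sampling.}
For $a\in(0,1]$ let $\ell_a=C_2(\log M/(aM))^{1/Q}$, with $C_2$ a large constant. With probability at least $1-1/M$, for all $j\le T$, $y$, $z$ and $a$,
\begin{equation}\label{eq:sampled}
q^j_y\ge a\text{ on }\BB(z,\ell_a)\quad\Longrightarrow\quad|z^m(y)-z|\le C\ell_a\text{ for some }m\in I_j .
\end{equation}
Indeed, the hypothesis and Fubini's theorem give $\nu\{u\in\KK_j:|Lu(y)-z|\le2\ell_a\}\ge cC_2^Q\log M/M$. Round $y$, $z$ and $\ell_a$ to $\ell$-nets. Since the functions $Lu$ are uniformly Lipschitz, this enlarges the set to one of at most $M^C$ fixed subsets of $\KK_j$, on which $|Lu(y)-z|\le C\ell_a$. The exponent in $M^C$ does not depend on $C_2$. All $M$ states miss such a set with probability at most $M^{-cC_2^Q}$, so a union bound proves \eqref{eq:sampled}.

\emph{$I_j$ surrounds $I_{j+1}$.}
Fix $m\in I_{j+1}$ and $\tau\in(0,1)$, and put $a=\tau/(2\log^2M)$. Let $X$ consist of those $y$ with $q^j_y(z^m(y))<a$ or $\dist(y,\partial\mY)<c\tau$. By the definition of $\KK_{j+1}$, we have $|X|\le\tau$. For $y\notin X$, the convex set $Z=\{q^j_y\ge a\}$ contains $z^m(y)$ and satisfies $\int_Zq^j_y\ge\nu(\KK_j)-Ca\ge1/2$. Hence $|Z|\ge c\tau^{b'}$. As $Z$ has bounded diameter, John's theorem shows that it contains a ball of radius $\omega=c\tau^{b'}$.

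By \eqref{eq:convex}, $Z$ contains the balls required in Definition~\ref{def:surround}. By \eqref{eq:convex} and \eqref{eq:sampled}, every point of $Z$ is within $C\ell_a/\omega$ of $\{z^{m'}(y):m'\in I_j\}$. (If $\ell_a>\omega$, take $m'=m$.) Since $C\ell_a/\omega\le C\tau^{-b}\varrho$, Assumption~\ref{as:cover}(i) holds for small $c_0$.

\emph{The fill distance in $B$.}
There are $c_1,\delta\in(0,1)$ such that $q^0_y\ge c_1$ on $\BB(z,2\delta)$ for all $(y,z)\in B$. If the convex set $\{q^T_y\ge c_1/2\}$ missed a point of $\BB(z,\delta)$, it would miss half of the ball of radius $\delta$ about that point. For large $M$ this contradicts $q^T_y\le q^0_y$ and $\int(q^0_y-q^T_y)\le C/\log M$. So \eqref{eq:sampled} applies with $a=c_1/2$. As $h_Y=o(\ell)$, every point of $B$ is within $C(\log M/M)^{1/Q}$ of some $\Phi(u^m,y')$ with $m\in I_T$ and $y'\in Y$. The interior cone condition of $B$ then gives $\varrho_{I_T}(B)\le C(\log M/M)^{1/Q}$.

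Finally, condition on the states and apply Theorem~\ref{thm:main}(b) with $n=\log(4M)$. Its second term is at most $C(\log^4M/M)^{\sigma/Q}$, which is of lower order because $\sigma>r$. \qed

\subsection{Proof of Corollary~\ref{cor:mean}}
Let $(\whu^1,\dots,\whu^M,\whP)$ be a minimizer, and write $e^m=\whu^m-u^m$ and $H=\whP-P$. The hypotheses imply $\|u^m\|_\UU\le C$, and comparison with the true tuple gives $\|\whP\|_\PP\le C$. For a large constant $\Theta$ put
\[
E=\{m:\|\whu^m\|_\UU>\Theta\},\qquad\xi=|E|/M,\qquad\Delta=\varrho+\xi^{1/Q}.
\]
Below, only constants written $C_\Theta$ depend on $\Theta$.

The minimizer is admissible outside $E$ with $R$ of order $\Theta$, and the full index set surrounds itself by the proof of Corollary~\ref{cor:closed}. With probability at least $1-1/M$, the conclusion of Theorem~\ref{thm:main} holds for all integers $n\ge\log(4M)$ at once. Take $n=\max\{|E|,\lceil\log4M\rceil\}$ and fix $\sigma'\in(r,\sigma)$. Since $M\le C\varrho^{-Q}$, we obtain
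\[
\max_{m\notin E}\|e^m\|_{C^k}\le C_\Theta\min\{\rho,\Delta^{\sigma'}\}\le C_\Theta\,\rho^{1-r/\sigma'}\Delta^r\le\min\{1,\Delta^r\},
\]
provided $\rho_0$ is small in terms of $\Theta$.

Next we bound the fill distance of the remaining states. Consider a ball of radius $\ell\ge2\varrho$ inside $B$, centered at $(y,z)$. Each point of $\{y\}\times\BB(z,\ell/2)$ is within $\varrho$ of a point $\Phi(u^m,y')$ of this ball with $y'\in Y$. A single state serves a subset of $Q$-dimensional volume at most $C\varrho^Q$. So at least $c(\ell/\varrho)^Q$ states have such a point in the ball, and one of them lies outside $E$ if $\ell\ge C\Delta$. By the cone condition, the states outside $E$ have fill distance at most $C\Delta$ in $B$ when $\Delta$ is small. The argument for \eqref{eq:transfer} then gives $\|H\|_{L^\infty(B)}\le C\Delta^r$, and this is trivial when $\Delta$ is not small. The constant is independent of $\Theta$ because $\|\whP\|_\PP\le C$ and $\|e^m\|_{C^k}\le1$.

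Finally, comparing the objective \eqref{eq:mean} at the minimizer and at the true tuple gives
\begin{align*}
\lambda\xi(\Theta^2-C)&\le\|P\|_\PP^2-\|\whP\|_\PP^2+\frac\lambda M\sum_{m\notin E}\big(\|u^m\|_\UU^2-\|\whu^m\|_\UU^2\big)\\
&\le2|\langle P,H\rangle_\PP|+\frac{2\lambda}M\sum_{m\notin E}|\langle u^m,e^m\rangle_\UU|\le C\Delta^r\le C(\varrho^r+\xi).
\end{align*}
The last step uses $r\ge Q$. For $\Theta$ large this yields $\xi\le\varrho^r$, and so $\|H\|_{L^\infty(B)}\le C\Delta^r\le C\varrho^r$. \qed

\end{document}
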